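\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\U{\mathcal{U}}

\begin{document}

\title{\bf The time-varying bang-bang property and its failure for heat equations with point targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimal time problem for the internally controlled heat equation on a smooth bounded domain, with a point target and a time-varying bound $\|u(t)\|\le M(t)$. For continuous positive $M$, the bang-bang property holds for all initial states and reachable targets if and only if $M$ is nonincreasing. We also determine exactly how it fails. Let the control region be a proper Lipschitz subset, and let $M(T)$ exceed the values of $M$ just before $T$. Then a function $0\le\rho\le M$ is the norm of an optimal control with minimal time $T$ if and only if $M-\rho$ is not thick at the scale $(T-t)^2$. For such regions, in every dimension, the same thickness condition characterizes the measurable sets of times from which the whole reachable space is obtained. For the target zero, thickness of $M$ at the minimal time implies the bang-bang property. However, if the control region is not dense, the property fails for a smooth bound that vanishes at a single instant.
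\end{abstract}

\medskip
\noindent{\bf Keywords:} Heat equation, bang-bang property, time-varying control bound, minimal time, reachable space, thick set

\medskip
\noindent{\bf AMS subject classification:} 35K05, 49J20, 49J30, 93B03

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. We study the controlled system
\begin{equation}\label{heat}
\begin{cases}
\partial_t y-\Delta y=\chi_\omega u, &\mbox{ in }\Omega\times(0,\infty),\\
y=0, &\mbox{ on }\partial\Omega\times(0,\infty),\\
y(\cdot,0)=y_0, &\mbox{ in }\Omega,
\end{cases}
\end{equation}
where $y_0\in L^2(\Omega)$. The control takes values in $L^2(\omega)$, viewed as a subspace of $L^2(\Omega)$. The solution is written $y(\cdot;u,y_0)$.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$, $e^{t\Delta}$ is the Dirichlet heat semigroup, $|E|$ is Lebesgue measure, and $B(x,r)$ is an open ball of $\R^N$. We write $L^\infty_+$ for the measurable functions on $[0,\infty)$ that are locally bounded and positive almost everywhere.

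System \eqref{heat} is null controllable \cite{LR}, and it remains so when the control acts only on a set of times of positive measure \cite{Wang08}. Extensions are given in \cite{AEWZ,PW,WangZhang26}. The space of all reachable states is a finer object. It has been identified for boundary controls in one dimension; see \cite{DE,HO} and the recent paper \cite{Glass}.

For $M\in L^\infty_+$, the admissible controls form the set
\[
\U_M=\big\{u:(0,\infty)\to L^2(\omega)\mbox{ measurable}\bigm|\|u(t)\|\le M(t)\mbox{ for a.e. }t\big\}.
\]
Given $y_0\ne y_1$ in $L^2(\Omega)$, the minimal time problem is
\begin{equation}\label{TP}
T^*=\inf\big\{T>0\bigm|y(T;u,y_0)=y_1\mbox{ for some }u\in\U_M\big\}.
\end{equation}
If $T^*<\infty$, then $T^*>0$, and weak$^*$ compactness gives an {\em optimal control}, that is, some $u^*\in\U_M$ with $y(T^*;u^*,y_0)=y_1$. The problem has the {\em time-varying bang-bang property} if every optimal control satisfies $\|u^*(t)\|=M(t)$ for a.e. $t\in(0,T^*)$. We ask:
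\begin{center}
{\em Which bounds $M$ have this property, and what remains of it for the others?}
\end{center}

For constant $M$ the property holds for every target. This is due to Fattorini \cite{Fattorini64} for $\omega=\Omega$ and to Wang \cite{Wang08} in general. Related results are in \cite{LWZ,MS,WXZ,WZ}. The proof translates the control in time, and a time-varying bound is not invariant under translation. Chen, Wang and Yang \cite{CWY} introduced bounds of the class $L^\infty_+$. They proved the time-varying bang-bang property when the final time is fixed, the control starts as late as possible, and the target is a ball. The continuation \cite{YGGY} obtains such a property for a problem with the origin as target. We know of no earlier necessary condition on $M$, and of no example in which a time-varying bound destroys the property for \eqref{heat}.

The answer involves the following notion. A nonnegative function $g\in L^\infty(0,T)$ is {\em thick at $T$} if, for some $L>0$,
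\begin{equation}\label{thick}
\liminf_{s\to0^+}\frac1{s^2}\int_{T-s}^{T-s+Ls^2}g(t)\,dt>0 .
\end{equation}
Some statements also need a mild assumption on the control region:
\begin{itemize}
\item[(H)] There are an open ball $B_0\subset\Omega\setminus\omega$ and a point $x_0\in\Omega\cap\partial B_0$ such that
$\liminf_{\delta\to0^+}\delta^{-N}|\omega\cap B(x_0,\delta)|>0$.
\end{itemize}
Every Lipschitz open set $\omega\ne\Omega$ satisfies (H). Indeed, take a point outside $\bar\omega$ close to a point of $\Omega\cap\partial\omega$, and let $B_0$ be the largest ball around it that misses $\omega$.

Our first main result answers the question for continuous positive bounds.

\begin{theorem}\label{t1}
Let $M$ be continuous and positive on $[0,\infty)$.
\begin{itemize}
\item[\rm(i)] Problem \eqref{TP} has the time-varying bang-bang property for all $y_0\ne y_1$ with $T^*<\infty$ if and only if $M$ is nonincreasing.
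\item[\rm(ii)] For every optimal control $u^*$, the function $M(\cdot)-\|u^*(\cdot)\|$ is not thick at $T^*$.
\item[\rm(iii)] Assume {\rm(H)}. Let $T>0$ satisfy $M(t)<M(T)$ for all $t<T$ close to $T$, and let $\rho$ be measurable with $0\le\rho\le M$ on $(0,T)$. There exist $y_0\ne y_1$ with $T^*=T$ and an optimal control such that
\[
\|u^*(t)\|=\rho(t)\quad\mbox{for a.e. }t\in(0,T)
\]
if and only if $M-\rho$ is not thick at $T$.
\end{itemize}
\end{theorem}

A time $T$ as in (iii) exists whenever $M$ is not nonincreasing. For example, let $M(t)=1+t$ and $\alpha>0$, and assume (H). Then $M(t)\cos^2\big((T-t)^{-\alpha}\big)$ is the norm of an optimal control with minimal time $T$ exactly when $\alpha<1$. For constant bounds, the same argument describes all norms of minimal norm controls (Corollary \ref{cnorm}).

Our second main result concerns the target zero. Here an increasing bound does no harm, but a single zero of $M$ can.

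\begin{theorem}\label{t2}
Let $y_1=0$ and $y_0\ne0$.
\begin{itemize}
\item[\rm(i)] Let $M\in L^\infty_+$ and $T^*<\infty$. Suppose that $M$ is thick at $T^*$, or nonincreasing on some interval $(T^*-\delta,T^*)$. Then the optimal control is unique on $(0,T^*)$, and the time-varying bang-bang property holds.
\item[\rm(ii)] Suppose $\Omega\setminus\bar\omega\ne\emptyset$. For all $T>0$ and $\e\in(0,1)$ there is a bounded $M\in C^\infty([0,\infty))$, depending on $y_0$ and positive except at $T$, for which $T^*=T$ and there are infinitely many optimal controls. One of them satisfies $\|u^*(t)\|\le\e M(t)$ a.e. and vanishes outside a set of measure less than $\e$.
\end{itemize}
\end{theorem}

Part (i) covers every real analytic $M\in L^\infty_+$, and part (ii) shows that smoothness is not enough. When $M$ is bounded away from zero, (i) needs only the method of \cite{WXZ} (compare \cite{YGGY}), and we do not claim that case as new. We do not obtain a necessary and sufficient condition on $M$ for the target zero.

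Thickness enters both theorems through the following equivalence.

\begin{theorem}\label{t3}
Let $T>0$, $0\le g\in L^\infty(0,T)$, $1<p\le\infty$ and $1/p+1/q=1$. Consider these statements.
\begin{itemize}
\item[\rm(a)] The function $g$ is thick at $T$.
\item[\rm(b)] There is $C>0$ such that, for all $\eta\in L^2(\Omega)$,
\[
\int_0^T\|\chi_\omega e^{(T-t)\Delta}\eta\|^q\,dt\le C\int_0^Tg(t)^q\,\|\chi_\omega e^{(T-t)\Delta}\eta\|^q\,dt .
\]
\item[\rm(c)] $\big\{y(T;gv,0)\bigm|v\in L^p(0,T;L^2(\omega))\big\}=\big\{y(T;v,0)\bigm|v\in L^p(0,T;L^2(\omega))\big\}$.
\end{itemize}
Then {\rm(a)} implies {\rm(b)}, and {\rm(b)} is equivalent to {\rm(c)}. Under {\rm(H)}, all three are equivalent.
\end{theorem}

With $g=\chi_E$ and under (H), this characterizes the measurable sets of times $E$ from which every reachable state can still be reached. The observability inequalities of \cite{AEWZ,PW,Wang08} have $\|e^{T\Delta}\eta\|$ on the left and hold whenever $|E|>0$. The left side of (b) is much stronger, because it includes times arbitrarily close to $T$.

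The exponent $2$ in \eqref{thick} comes from the cost $e^{C/s}$ of null control in time $s$. This cost makes the observation a function of exponential type of $z=1/s$, and an interval of unit length in $z$ has length about $s^2$ in $s$. Thus (b) is an analogue of the Logvinenko--Sereda theorem \cite{LS}. We use the local estimate from Kovrijkine's proof of that theorem \cite{Kov}.

The paper is arranged as follows. Section 2 proves Theorem \ref{t3}. Sections 3 and 4 use it to prove Theorems \ref{t1} and \ref{t2}.

\section{Proof of Theorem \ref{t3}}

We call $\psi:(0,\infty)\to L^2(\Omega)$ a {\em free solution} if $\psi(s+\sigma)=e^{s\Delta}\psi(\sigma)$ for all $s,\sigma>0$. It may be unbounded as $s\to0$. It extends holomorphically to $\operatorname{Re}s>0$, with $\|\psi(s)\|=\|\psi(\operatorname{Re}s)\|$. Its {\em observation} is $h(s)=\|\chi_\omega\psi(s)\|$.

We recall three known facts. First, let $P_\mu$ be the orthogonal projection onto the Dirichlet eigenfunctions with eigenvalues at most $\mu^2$. The spectral inequality \cite{LR,LZ} says that $\|P_\mu f\|\le Ce^{C\mu}\|\chi_\omega P_\mu f\|$. Since $\|(I-P_\mu)e^{\tau\Delta}\|\le e^{-\mu^2\tau}$, there is $C_0=C_0(\Omega,\omega)\ge1$ such that
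\begin{equation}\label{one}
\|e^{\tau\Delta}\eta\|\le e^{C_0\mu}\big(\|\chi_\omega e^{\tau\Delta}\eta\|+e^{-\mu^2\tau}\|\eta\|\big)
\qquad(\mu\ge1,\ \tau>0,\ \eta\in L^2(\Omega)).
\end{equation}

The second fact is \cite[Lemma 1]{Kov}. Let $\phi$ be holomorphic in $|z|<5$, with $|\phi(0)|\ge1$ and $|\phi|\le H$ on $|z|\le4$. Let $I\ni0$ be a real interval of length one, and let $E\subset I$ have positive measure. Then, with an absolute constant $C_*>1$,
\begin{equation}\label{kov}
\sup_I|\phi|\le H^{\log_2(C_*/|E|)}\sup_E|\phi| .
\end{equation}

The third fact is duality. With $g,p,q$ as in Theorem \ref{t3}, the set
\[
\mathcal R_g^p=\big\{y(T;gv,0)\bigm|\|v\|_{L^p(0,T;L^2(\omega))}\le1\big\}
\]
is convex, symmetric and weakly compact. By the separation theorem,
\begin{equation}\label{dual}
f\in\mathcal R_g^p\iff\langle f,\eta\rangle\le\Big(\int_0^Tg(T-s)^q\|\chi_\omega e^{s\Delta}\eta\|^q\,ds\Big)^{1/q}\quad\mbox{for all }\eta\in L^2(\Omega).
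\end{equation}

The first lemma comes from the telescoping method of \cite{Miller,PW}. We prove it because we need a constant that depends on the set only through its relative measure.

\begin{lemma}\label{lobs}
Let $T>0$ and $0<\gamma\le1$. There is $C=C(\Omega,\omega,T,\gamma)$ such that, if $0<\tau\le T$, $E\subset(0,\tau)$ and $|E|\ge\gamma\tau$, then
\[
\|e^{\tau\Delta}\eta\|\le e^{C/\tau}\int_E\|\chi_\omega e^{s\Delta}\eta\|\,ds\qquad(\eta\in L^2(\Omega)).
\]
Moreover, each $y_0$ is steered to $0$ at time $\tau$ by a control supported in $E$ and bounded by $e^{C/\tau}\|y_0\|$.
\end{lemma}

\begin{proof}
Let $\ell$ minimize $|E\cap(0,s)|-\gamma s/2$ over $s\in[0,\tau]$. This function is $1$-Lipschitz, nonpositive at $\ell$, and at least $\gamma\tau/2$ at $\tau$. Hence $r_0=\tau-\ell\ge\gamma\tau/2$. By minimality, $|E\cap(\ell,\ell+r)|\ge\gamma r/2$ for $0\le r\le r_0$. Put
\[
r_j=(\gamma/8)^jr_0,\qquad E_j=E\cap(\ell+2r_{j+1},\ell+r_j),\qquad a_j=\|e^{(\ell+r_j)\Delta}\eta\|.
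\]
The sets $E_j$ are disjoint, and $|E_j|\ge2r_{j+1}$.

Let $K=\max\{T,16C_0/\gamma\}$ and $h(s)=\|\chi_\omega e^{s\Delta}\eta\|$. For $s\in E_j$, apply \eqref{one} between the times $\ell+r_{j+1}$ and $s$, with $\mu=K/r_{j+1}$. Averaging over $E_j$ gives
\[
a_j\le e^{C_0K/r_{j+1}}\Big(\frac1{2r_{j+1}}\int_{E_j}h\,ds+e^{-K^2/r_{j+1}}a_{j+1}\Big).
\]
Since $K^2/r_{j+1}\ge2C_0K/r_{j+2}$, the numbers $b_j=e^{-2C_0K/r_{j+1}}a_j$ satisfy $b_j\le\int_{E_j}h\,ds+b_{j+1}$. They tend to zero, so $b_0\le\int_Eh\,ds$. As $r_1\ge\gamma^2\tau/16$, this is the inequality. The last assertion follows from \eqref{dual} and the inequality for the set $\tau-E$.
\end{proof}

Next comes a Logvinenko--Sereda estimate in a sector. It does not assume that the norm being estimated is finite, which will matter in Section 4.

\begin{lemma}\label{lsector}
Let $1\le q<\infty$ and $K,\gamma>0$. Let $F$ take values in a complex Hilbert space and be holomorphic near $\Sigma=\{z\mid|\operatorname{Im}z|\le\operatorname{Re}z\}$. Let $E\subset(0,\infty)$ satisfy $|E\cap(j,j+1)|\ge\gamma$ for all integers $j\ge0$. If
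\[
\|F(z)\|\le e^{K|z|}\mbox{ on }\Sigma\qquad\mbox{and}\qquad\|F\|_{L^q(E)}\le1,
\]
then $\|F\|_{L^q(0,\infty)}\le C(q,K,\gamma)$.
\end{lemma}

\begin{proof}
For $0<\alpha\le K+1$ put $F_\alpha(z)=e^{-\alpha z}F(z)$ and $A(\alpha)=1+\|F_\alpha\|_{L^q(0,\infty)}$. Then $A(K+1)\le2$. Constants below depend only on $q,K,\gamma$.

\medskip
{\bf Step 1}. Let $D_j=\{|z-j|\le5\}$. We show that, if $A(\alpha)<\infty$, then
\begin{equation}\label{pp}
\sum_{j\ge18}\max_{D_j}\|F_\alpha\|^q\le CA(\alpha)^q .
\end{equation}

Let $S=\{0\le\arg z\le\pi/4\}$ and $G(z)=e^{2i(K+1)z}F_\alpha(z)$. On the slanted side of $S$ we have $\|G(z)\|\le e^{-|z|}$. Take $\zeta=x+i\beta$ with $x\ge12$ and $0<\beta\le6$. For $\epsilon>0$, the function $e^{-\epsilon z^{3/2}}G(z)/(z-\bar\zeta)$ decays rapidly in $S$. Applying Cauchy's formula to it and letting $\epsilon\to0$, we get by dominated convergence
\[
G(\zeta)=\frac\beta\pi\int_{\partial S}\frac{G(z)\,dz}{(z-\zeta)(z-\bar\zeta)} .
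\]
Both $\zeta$ and $\bar\zeta$ are at distance at least $x/3$ from the slanted side. Therefore
\[
\|G(x+i\beta)\|\le\frac1\pi\int_0^\infty\frac{\beta\,\|F_\alpha(t)\|}{(x-t)^2+\beta^2}\,dt+\frac C{x^2}.
\]
Young's inequality gives $\|F_\alpha(\cdot+i\beta)\|_{L^q(12,\infty)}\le CA(\alpha)$. The case $-6\le\beta<0$ is symmetric. Since $\|F_\alpha\|^q$ is subharmonic, its maximum on $D_j$ is at most its area integral over $\{|z-j|<6\}$. These discs have bounded overlap, and \eqref{pp} follows.

\medskip
{\bf Step 2}. Let $j\ge18$, $E_j=E\cap(j,j+1)$ and $m_j=\max_{[j,j+1]}\|F\|$. We show that, for some $\theta=\theta(\gamma)\in(0,1)$,
\begin{equation}\label{local}
m_j\le C\|F\|_{L^q(E_j)}^\theta\big(\max_{D_j}\|F\|\big)^{1-\theta}.
\end{equation}

We may assume $m_j=\|F(x_j)\|>0$, where $x_j\in[j,j+1]$. By Chebyshev's inequality, $\|F\|\le(2/\gamma)^{1/q}\|F\|_{L^q(E_j)}$ on a subset of $E_j$ of measure at least $\gamma/2$. Apply \eqref{kov} to the translate of this subset by $-x_j$ and to $\phi(z)=m_j^{-2}\langle F(x_j+z),F(x_j)\rangle$. With $\kappa=\log_2(2C_*/\gamma)$, we obtain
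\[
1\le C\big(m_j^{-1}\max_{D_j}\|F\|\big)^\kappa\,m_j^{-1}\|F\|_{L^q(E_j)} .
\]
This is \eqref{local} with $\theta=1/(1+\kappa)$.

\medskip
{\bf Step 3}. Multiply \eqref{local} by $e^{-(1-\theta)\alpha j}$ and note that $e^{-\alpha j}\max_{D_j}\|F\|\le C\max_{D_j}\|F_\alpha\|$. Take the $\ell^q$ norm in $j$, and use H\"older's inequality and \eqref{pp}. Since $\|F\|\le e^{18K}$ on $(0,18)$, we find
\[
A((1-\theta)\alpha)\le CA(\alpha)^{1-\theta}.
\]
By induction, $A((1-\theta)^n(K+1))\le\max\{2,C^{1/\theta}\}$ for all $n$. Monotone convergence finishes the proof.
\end{proof}

\begin{lemma}\label{lmain}
Let $g$ be thick at $T$ and $1\le q<\infty$. There is $C>0$ such that the observation $h$ of every free solution satisfies
\[
\int_0^Th(s)^q\,ds\le C\int_0^Tg(T-s)^qh(s)^q\,ds .
\]
\end{lemma}

\begin{proof}
Since $g$ is bounded, \eqref{thick} gives $c,\gamma>0$ and $0<s_1\le\min\{T,1/(4L)\}$ such that the set $W=\{s\in(0,s_1)\mid g(T-s)\ge c\}$ satisfies
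\begin{equation}\label{W}
|W\cap(s-Ls^2,s)|\ge\gamma Ls^2\qquad(0<s\le s_1).
\end{equation}
By homogeneity, it suffices to bound $\|h\|_{L^q(0,T)}$ for a free solution $\psi$ with $\|h\|_{L^q(W)}\le1$.

Place intervals of the form $(\sigma-L\sigma^2,\sigma)$ end to end, going down from $\sigma=s$. Each has length at most $s/4$, so those contained in $(s/2,s)$ have total length at least $s/4$. Thus $|W\cap(s/2,s)|\ge\gamma s/4$. Lemma \ref{lobs}, with $\eta=\psi(s/2)$ and $\tau=s/2$, gives
\begin{equation}\label{growth}
\|\psi(s)\|\le Ce^{C/s}\qquad(0<s\le s_1).
\end{equation}

Now define
\[
s(z)=\frac1{s_1^{-1}+2Lz},\qquad F(z)=s(z)^{2/q}\chi_\omega\psi(s(z)),\qquad E=\{x>0\mid s(x)\in W\}.
\]
For $z\in\Sigma$ we have $|s(z)|\le s_1$ and $\operatorname{Re}s(z)\ge|s(z)|/\sqrt2$. So $F$ is holomorphic near $\Sigma$, and $\|F(z)\|\le Ce^{C|z|}$ there by \eqref{growth}. Since $s'=-2Ls^2$,
\[
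2L\|F\|_{L^q(E)}^q=\|h\|_{L^q(W)}^q,\qquad2L\|F\|_{L^q(0,\infty)}^q=\|h\|_{L^q(0,s_1)}^q .
\]
Also $s(j+1)\le s(j)-Ls(j)^2$, and $|s'|\le2Ls(j)^2$ on $(j,j+1)$. Hence \eqref{W} gives $|E\cap(j,j+1)|\ge\gamma/2$. Lemma \ref{lsector}, applied to a fixed multiple of $F$, yields $\|h\|_{L^q(0,s_1)}\le C$. For $s\ge s_1$ we have $h(s)\le\|\psi(s_1)\|\le C$.
\end{proof}

For the converse we construct solutions whose observation is concentrated on a time interval of length about $\sigma^2$ around $s=\sigma$. They are superpositions of heat kernels with complex centres. Complex extensions of the heat kernel are a familiar tool in the study of reachable spaces \cite{DE}.

\begin{lemma}\label{lpeak}
Assume {\rm(H)}. Let $1\le q<\infty$, and let $0\le g\in L^\infty(0,T)$ be not thick at $T$. There are $\eta_k\in L^2(\Omega)$ such that $h_k(s)=\|\chi_\omega e^{s\Delta}\eta_k\|$ satisfies, for every $\delta\in(0,T)$,
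\begin{equation}\label{conc}
\int_0^Th_k^q\,ds=1,\qquad\int_\delta^Th_k^q\,ds\to0,\qquad\int_0^Tg(T-s)h_k(s)^q\,ds\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose coordinates $x=(x',x_N)$ with $x_0=0$ and $B_0=B(r\nu,r)$, where $\nu=(0,\dots,0,1)$. Let $\sigma>0$ be small. The constants below do not depend on $\sigma$.

\medskip
{\bf Step 1}. We construct a solution in the whole space.

For $\xi\in\R^N$ put $x^\xi=|\xi|\nu+i\xi\in\mathbb C^N$. The function
\[
s^{-N/2}\exp\Big(-\frac1{4s}\sum_{j=1}^N(x_j-x^\xi_j)^2\Big)
\]
solves the heat equation for $s>0$, and $\sum_j(x_j^\xi)^2=2i|\xi|\xi_N$. Fix a smooth radial function $a\ge0$, supported in $r/4<|\xi|<r/2$, with integral one. Multiply the function above by $a(\xi)e^{i|\xi|\xi_N/(2\sigma)}$ and integrate in $\xi$. With
\[
X=\frac xs,\qquad Z=\frac1s-\frac1\sigma,\qquad\Phi=-\frac{s|X|^2}4+\frac{(|\xi|+i\xi_N)X_N}2,
\]
we obtain the solution
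\begin{equation}\label{v}
v(x,s)=s^{-N/2}\int_{\R^N}a(\xi)\,e^{\Phi}\,e^{\frac i2(\xi'\cdot X'-|\xi|\xi_NZ)}\,d\xi .
\end{equation}
The substitution $\xi\to-\xi$ shows that $v$ is real.

Let $x\notin B_0$, so that $2rX_N\le s|X|^2$. On the support of $a$,
\[
\operatorname{Re}\Phi\le-\frac{s|X|^2}{16}-\frac{r|X_N|}8 .
\]
For $X_N\le0$ this follows from $|\xi|\ge r/4$. For $X_N>0$ it follows from
\[
\tfrac12|\xi|X_N\le\tfrac38rX_N-\tfrac18rX_N\le\tfrac3{16}s|X|^2-\tfrac18rX_N .
\]
Hence the $\xi$-derivatives of $ae^\Phi$ of order at most $m$ are bounded by
\[
C_m(1+|X_N|)^me^{-|x|^2/(16s)-r|X_N|/8}.
\]
The map $\xi\mapsto(\xi',|\xi|\xi_N)$ is a diffeomorphism of $\R^N\setminus\{0\}$, with Jacobian $|\xi|+\xi_N^2/|\xi|$. In these variables, the integral in \eqref{v} is the Fourier transform of a smooth compactly supported function, evaluated at $(-X'/2,Z/2)$. Integration by parts gives
\begin{equation}\label{vb}
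|v(x,s)|\le Cs^{-N/2}e^{-|x|^2/(16s)}(1+|X|)^{-N}(1+|Z|)^{-3}\qquad(x\notin B_0,\ s>0).
\end{equation}
In particular, $\|\chi_\omega v(s)\|\le C(1+|Z|)^{-3}$.

If $s\le1$ and $|X|,|Z|\le c$ with $c$ small, the total exponent in \eqref{v} has modulus at most $1/4$. Then $v\ge s^{-N/2}/2$. By (H), for small $\sigma$ and $|Z|\le c$,
\[
\|\chi_\omega v(s)\|\ge\tfrac12s^{-N/2}|\omega\cap B(0,cs)|^{1/2}\ge c'>0 .
\]

\medskip
{\bf Step 2}. We correct the boundary values.

The boundary $\partial\Omega$ misses $B_0$ and stays away from $0$. Since $1/\sigma\le(1+1/s)(1+|Z|)$, \eqref{vb} gives $|v|\le C\sigma^3$ on $\partial\Omega\times(0,\infty)$. These boundary values are smooth and vanish to infinite order at $s=0$. Let $\tilde v$ solve the heat equation in $\Omega$ with these boundary values and zero initial value. By the maximum principle, $|\tilde v|\le C\sigma^3$. The difference $\psi=v-\tilde v$ is a free solution.

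We have $|Z|\ge|s-\sigma|/(2\sigma^2)$ for $s\le2\sigma$, and $|Z|\ge1/(2\sigma)$ for $s\ge2\sigma$. So the observation of $\psi$ satisfies
\begin{equation}\label{peak}
h(s)\ge c\ \mbox{ if }|s-\sigma|\le c\sigma^2,\qquad
h(s)\le C\Big(1+\frac{|s-\sigma|}{\sigma^2}\Big)^{-3}+C\sigma^3\ \mbox{ for }s>0 .
\end{equation}
A time shift by $\sigma^3$ changes only the constants. Thus \eqref{peak} also holds for $h(s)=\|\chi_\omega e^{s\Delta}\eta\|$, where $\eta=\psi(\sigma^3)\in L^2(\Omega)$.

\medskip
{\bf Step 3}. We place the peak where $g$ is small.

Since \eqref{thick} fails for $L=2k$, for large $k$ there is $s_k<k^{-2}$ such that
\[
\int_{J_k}g(T-s)\,ds\le\frac{s_k^2}k,\qquad J_k=(s_k-2ks_k^2,s_k).
\]
Let $\sigma$ be the midpoint of $J_k$, so that $\sigma/s_k\to1$. By \eqref{peak}, $h\le C$ and
\[
\int_0^Th^q\,ds\ge c\sigma^2,\qquad\int_{(0,T)\setminus J_k}h^q\,ds\le\frac{C\sigma^2}{k^2},\qquad\int_{J_k}g(T-s)h^q\,ds\le\frac{C\sigma^2}k .
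\]
Dividing $\eta$ by $\|h\|_{L^q(0,T)}$ gives $\eta_k$.
\end{proof}

We can now prove the equivalence.

\begin{proof}[Proof of Theorem \ref{t3}]
By Lemma \ref{lmain}, (a) implies (b). Under (H), Lemma \ref{lpeak} shows that (b) fails when (a) does, because $g^q\le Cg$.

By \eqref{dual}, (b) holds if and only if $\mathcal R_1^p\subset C\mathcal R_g^p$ for some $C$. This inclusion implies (c), since $g$ is bounded. Conversely, assume (c). The sets $\{v\mid y(T;v,0)\in n\mathcal R_g^p\}$, $n\ge1$, are closed, convex and symmetric, and they cover $L^p(0,T;L^2(\omega))$. By Baire's theorem, one of them contains a ball centred at $0$. This gives the inclusion.
\end{proof}

\begin{remark}
(1) Assumption (H) cannot be dropped. If $\omega=\Omega$, every observation is nonincreasing. So (b) holds as soon as $\liminf_{s\to0}s^{-1}\int_{T-s}^Tg\,dt>0$. This is true for $g(t)=\sin^2\big((T-t)^{-1/2}\big)$, which is not thick at $T$.

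(2) A bound in $L^\infty_+$ can be thick at no time at all. Let $G_k=\bigcup_{j\ge0}(j4^{-k},j4^{-k}+8^{-k})$. By the Borel--Cantelli lemma, a.e. $t$ lies in only finitely many $G_k$. Put $M(t)=1/k$ for the largest such $k$, and $M(t)=1$ if there is none. For every $T>0$ and all large $k$, a component of $G_k$ starts at a point $T-s$ with $4^{-k}\le s<2\cdot4^{-k}$. Its length is much larger than $s^2$, so \eqref{thick} fails. Under (H), this bound therefore shrinks the reachable space at every final time.
\end{remark}

\section{Proof of Theorem \ref{t1}}

The following lemma builds a target that needs the full value $M(T)$ of the bound just before arrival. It is in the spirit of Fattorini's singular functionals \cite{Fattorini05}, which see only an arbitrarily short final time interval.

\begin{lemma}\label{ltarget}
Let $M$ be continuous and positive, and let $0\le\rho\le M$ be measurable on $(0,T)$. Suppose that $\eta_k$ satisfy \eqref{conc} with $q=1$ and $g=M-\rho$. Then there is a control $u^*$, with $\|u^*(t)\|=\rho(t)$ a.e. on $(0,T)$, that has the following properties.
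\begin{itemize}
\item[\rm(a)] For every $y_0$, $\langle y(T;u^*,y_0),\eta_k\rangle\to M(T)$ along a subsequence.
\item[\rm(b)] If $M<M(T)$ on an interval $[t_0,T)$ with $0\le t_0<T$, then $u^*$ is optimal for some pair $y_0\ne y_1$ with $T^*=T$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $h_k$ is integrable, and its mass moves to $0$ by \eqref{conc}. So, after passing to a subsequence, there are $T=\delta_1>\delta_2>\cdots\to0$ with $\int_{\delta_{k+1}}^{\delta_k}h_k\,ds\to1$. Define
\[
u^*(T-s)=\rho(T-s)\frac{\chi_\omega e^{s\Delta}\eta_k}{h_k(s)}\qquad(\delta_{k+1}<s<\delta_k).
\]
Where $h_k(s)=0$, replace the quotient by a fixed unit vector of $L^2(\omega)$.

Lemma \ref{lobs} with $E=(t/2,t)$ shows that $e^{t\Delta}\eta_k\to0$ for each $t\in(0,T]$. Therefore
\[
\langle y(T;u^*,y_0),\eta_k\rangle=\int_0^T\rho(T-s)h_k(s)\,ds+o(1)=\int_0^TM(T-s)h_k(s)\,ds+o(1).
\]
The last integral tends to $M(T)$ by continuity. This proves (a).

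For (b), let $\phi_1$ be the first normalized Dirichlet eigenfunction, with eigenvalue $\lambda_1>0$. Take $y_0=K\phi_1$ and $y_1=y(T;u^*,y_0)$. If $K$ is large, then for $0\le t\le t_0$ and $u\in\U_M$,
\[
\langle y(t;u,y_0)-y_1,\phi_1\rangle\ge K(e^{-\lambda_1t_0}-e^{-\lambda_1T})-2\int_0^TM\,dt>0 .
\]
So $y_0\ne y_1$, and $y_1$ is not reached by time $t_0$. Suppose $y_1=y(t;u,y_0)$ with $t_0<t<T$ and $u\in\U_M$. Then
\[
\langle y_1,\eta_k\rangle\le\langle y_0,e^{t\Delta}\eta_k\rangle+\int_0^tM(t-s)h_k(s)\,ds\to M(t)<M(T),
\]
which contradicts (a). Hence $T^*=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
There are four steps.

\medskip
{\bf Step 1}. We prove (ii).

Write $T=T^*$, and suppose that $g=M-\|u^*\|$ is thick at $T$. Theorem \ref{t3} with $p=\infty$ gives $C>0$ and a control $v$ with $\|v(t)\|\le Cg(t)$ and $y(T;v,0)=y(T;u^*,0)$. Put $c=1/(C+1)$ and $u=(1-c)u^*+cv$. Then $y(T;u,y_0)=y_1$, and
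\begin{equation}\label{slack}
\|u(t)\|\le(1-c)(M(t)-g(t))+cCg(t)=(1-c)M(t).
\end{equation}

For $0<\delta<T/2$, let $y_\delta=y(\delta;u,y_0)$. By Lemma \ref{lobs}, some control $v_\delta$ supported in $(0,T/2)$ steers $y_0-y_\delta$ to $0$, and $\|v_\delta\|_{L^\infty}\to0$ as $\delta\to0$. The control $u(\cdot+\delta)+v_\delta$ steers $y_0$ to $y_1$ at time $T-\delta$. Since $M$ is uniformly continuous and bounded away from zero on $[0,T]$, \eqref{slack} shows that this control is admissible for small $\delta$. This contradicts the minimality of $T$.

\medskip
{\bf Step 2}. We prove (iii). Necessity is (ii). Sufficiency follows from Lemma \ref{lpeak} with $q=1$ and Lemma \ref{ltarget}(b).

\medskip
{\bf Step 3}. We prove that a nonincreasing $M$ has the bang-bang property. This is the argument of \cite{Wang08}.

Suppose $\|u^*\|\le M-\epsilon$ on a set $E\subset(\delta_0,T^*)$, where $|E|,\epsilon,\delta_0>0$. For $0<\delta<\delta_0$, Lemma \ref{lobs} gives a control $v_\delta$, supported in $E-\delta$, that steers $y_0-y(\delta;u^*,y_0)$ to $0$ at time $T^*-\delta$. The constant in that lemma is uniform in $\delta$, so $\|v_\delta\|_{L^\infty}\le\epsilon$ for small $\delta$. Then $u^*(\cdot+\delta)+v_\delta$ reaches $y_1$ at time $T^*-\delta$, and its norm is at most $M(\cdot+\delta)\le M$. This is impossible.

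\medskip
{\bf Step 4}. We prove that every other $M$ fails to have the property, without using (H).

There are $t_0<t_1$ with $M(t_0)<M(t_1)$. Let $T$ be the first time after $t_0$ at which $M$ equals $M(t_1)$. Then $M<M(T)$ on $[t_0,T)$.

Fix $x_1\in\omega$ and $0\ne f\in C_c^\infty(\R^N)$. Put
\[
f_k(x)=k^{N/2}f(k(x-x_1)),\qquad\tilde\eta_k=k^{-4}\Delta^2f_k .
\]
For large $k$ these functions are supported in $\omega$, and $\|\tilde\eta_k\|$ is a positive constant. Moreover,
\[
\|e^{s\Delta}\tilde\eta_k-\tilde\eta_k\|\le s\|\Delta\tilde\eta_k\|\le Csk^2,\qquad\|e^{s\Delta}\tilde\eta_k\|\le Ck^{-4}s^{-2}.
\]
So the observation of $e^{s\Delta}\tilde\eta_k$ has integral at least $ck^{-2}$ over $(0,T)$, and at most $C\delta^{-1}k^{-4}$ over $(\delta,T)$. After normalization, \eqref{conc} holds with $q=1$ and $g=M\chi_{(0,T/2)}$. Lemma \ref{ltarget}(b) gives an optimal control that vanishes on $(0,T/2)$. Together with Step 3, this proves (i).
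\end{proof}

We record the consequence for constant bounds. Call $u\in L^\infty(0,T;L^2(\omega))$ a {\em minimal norm control} if no control of smaller $L^\infty$ norm produces the state $y(T;u,0)$.

\begin{corollary}\label{cnorm}
Assume {\rm(H)}. Let $0\le\rho\in L^\infty(0,T)$ and $M=\|\rho\|_{L^\infty}>0$. Then $\rho=\|u(\cdot)\|$ for some minimal norm control $u$ if and only if $M-\rho$ is not thick at $T$.
\end{corollary}

\begin{proof}
If $M-\rho$ is thick, the computation \eqref{slack} lowers the $L^\infty$ norm of any control with $\|u(\cdot)\|=\rho$, without changing the final state. Otherwise, take $\eta_k$ from Lemma \ref{lpeak} and $u^*$ from Lemma \ref{ltarget}. If $y(T;u,0)=y(T;u^*,0)$, then $\|u\|_{L^\infty}\ge\langle y(T;u^*,0),\eta_k\rangle$. The right side tends to $M$ along a subsequence.
\end{proof}

\section{Proof of Theorem \ref{t2}}

We need two lemmas. The first produces a multiplier that may be singular at the final time. Such multipliers are used for constant bounds in \cite{WXZ,WZ}.

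\begin{lemma}\label{lmult}
Let $0\le M\in L^\infty(0,T)$ have positive integral over every interval $(T-\delta,T)$. Suppose that no control bounded by $M$ steers $y_0$ to $0$ at a time less than $T$. Then there is a free solution $\psi$, with observation $h$, such that
\begin{equation}\label{mult}
\langle y_0,\psi(T)\rangle=1,\qquad\int_0^TM(T-s)h(s)\,ds\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon_n\downarrow0$. By \eqref{dual} at time $T-\epsilon_n$, there are $\eta_n$ such that $\psi_n(s)=e^{(s-\epsilon_n)\Delta}\eta_n$ satisfies
\[
\langle y_0,\psi_n(T)\rangle=1>\int_{\epsilon_n}^TM(T-s)\|\chi_\omega\psi_n(s)\|\,ds .
\]
Fix $s\in(0,T]$. For some $s'\in(0,s)$, the function $M(T-\cdot)$ is bounded below by a positive constant on a subset of $(s',s)$ of positive measure. By Lemma \ref{lobs}, $\psi_n(s)$ stays bounded as $n\to\infty$. The operators $e^{t\Delta}$, $t>0$, are compact. So a diagonal subsequence converges strongly at every $s>0$ to a free solution. Fatou's lemma gives \eqref{mult}.
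\end{proof}

The second lemma gives a set of times from which $0$ is reached at time $T$ at moderate cost, but earlier only at enormous cost. For a large parameter $\Lambda$ and $k\ge1$, put
\[
t_k=T(1-2^{-k}),\qquad d_k=T2^{-k-2},\qquad\ell_k=e^{-3^k\Lambda},\qquad I_k=[t_k,t_k+\ell_k].
\]
Let $I_k'$ be the middle third of $I_k$. We take $\Lambda$ so large that
\begin{equation}\label{sizes}
3\ell_k\le\ell_k^{1/8}\le d_k=\tfrac12(t_{k+1}-t_k)\qquad\mbox{for all }k .
\end{equation}
Part (a) below is a variant of control by impulses accumulating at $T$, as in \cite{BP}.

\begin{lemma}\label{lgap}
The following hold for all sufficiently large $\Lambda$, depending on $\Omega,\omega,T$.
\begin{itemize}
\item[\rm(a)] Each $y_0$ is steered to $0$ at time $T$ by a control that vanishes outside $\bigcup_kI_k'$ and is bounded on $I_k'$ by $m_k=e^{(12-4^k)\Lambda}\|y_0\|$.
\item[\rm(b)] Suppose $\Omega\setminus\bar\omega\ne\emptyset$. If a bounded control $u$ vanishes outside $\bigcup_kI_k$ and steers $y_0$ to $0$ at a time $T'<T$, then
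\[
\|e^{T\Delta/2}y_0\|\le\exp(-e^{2\Lambda})\big(\|y_0\|+T\|u\|_{L^\infty}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\varphi(t)=e^{(T-t)\Delta}\eta$ and $a_k=\|\varphi(t_k)\|$. For $t\in I_k'$ we have $a_k\le\|\varphi(t)\|$ and $t_{k+1}-t\ge d_k$. Use \eqref{one} with $\mu=4^k\Lambda/C_0$. For large $\Lambda$, we have $\mu^2d_k\ge12\cdot4^k\Lambda$ for all $k$. Averaging over $I_k'$ gives
\[
a_k\le e^{4^k\Lambda}\Big(\frac3{\ell_k}\int_{I_k'}\|\chi_\omega\varphi\|\,dt+e^{-12\cdot4^k\Lambda}a_{k+1}\Big).
\]
Since $3/\ell_k\le e^{4^k\Lambda}$, the numbers $b_k=e^{-3\cdot4^k\Lambda}a_k$ satisfy
\[
b_k\le e^{-4^k\Lambda}\int_{I_k'}\|\chi_\omega\varphi\|\,dt+b_{k+1}.
\]
They tend to zero. Summing, we get
\[
\|\varphi(0)\|\le a_1\le\sum_{k\ge1}e^{(12-4^k)\Lambda}\int_{I_k'}\|\chi_\omega\varphi\|\,dt,
\]
and (a) follows from \eqref{dual}.

\medskip
(b) Set $u=0$ after $T'$, so that the state $y$ vanishes from then on. Normalize $\|y_0\|+T\|u\|_{L^\infty}=1$. Then $\|y(t)\|\le1$ for all $t$.

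Fix a ball $B$ with closure in $\Omega\setminus\bar\omega$. Near $\bar B$, the state solves the homogeneous heat equation at all times. The classical interior Gevrey estimate (see \cite[Section 11.4]{Hor}) gives
\begin{equation}\label{gevrey}
\|\partial_t^ny(t)\|_{L^2(B)}\le C_1^{n+1}(n!)^2\qquad(n\ge0,\ t\ge T/2),
\end{equation}
with $C_1=C_1(\Omega,\omega,B,T)$. It is obtained by applying the local energy estimates on $n$ nested cylinders, where each time derivative costs a factor $Cn^2$.

We prove by downward induction that
\begin{equation}\label{down}
\|y(t_k)\|\le\exp(-\ell_k^{-3/4})\qquad(k\ge1).
\end{equation}
This is clear if $t_k\ge T'$. Assume it for $k+1$, and write $\ell=\ell_k$. Since $\ell_{k+1}=\ell^3$, we have $\|y(t_{k+1})\|\le\exp(-\ell^{-9/4})$. The control vanishes on $(t_k+\ell,t_{k+1})$, so $\|y(t)\|$ is logarithmically convex there. Hence
\[
\|y(t_k+2\ell)\|\le\|y(t_{k+1})\|^{\ell/T}\le\exp(-\ell^{-5/4}/T).
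\]
Since $\lambda^je^{-\lambda\ell}\le j!\,\ell^{-j}$ for $\lambda\ge0$, it follows that
\[
\|\partial_t^jy(t_k+3\ell)\|\le j!\,\ell^{-j}\exp(-\ell^{-5/4}/T)\qquad(j\ge0).
\]

We cross $I_k$ backwards by Taylor's formula at $t_k+3\ell$, using \eqref{gevrey} for the remainder. For every $n\ge1$,
\[
\|y(t_k)\|_{L^2(B)}\le3^n\exp(-\ell^{-5/4}/T)+C_1(3C_1n\ell)^n .
\]
Take $n=\lfloor1/(3eC_1\ell)\rfloor$. For large $\Lambda$, this gives $\|y(t_k)\|_{L^2(B)}\le e^{-c/\ell}$, with $c>0$ independent of $k$ and $\Lambda$.

The control also vanishes on $(t_k-d_k,t_k)$. Apply \eqref{one} on that interval, with $B$ in place of $\omega$ and $\mu=\ell^{-1/2}$. By \eqref{sizes},
\[
\|y(t_k)\|\le\exp(C\ell^{-1/2})\big(e^{-c/\ell}+\exp(-\ell^{-7/8})\big)\le\exp(-\ell^{-3/4}).
\]
The last inequality holds for all $k$ once $\Lambda$ is large, because $\ell\le e^{-3\Lambda}$. This proves \eqref{down}. The case $k=1$ gives (b), since $y(t_1)=e^{T\Delta/2}y_0$ and $\ell_1^{-3/4}\ge e^{2\Lambda}$.
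\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We treat the two parts in turn.

\medskip
{\bf Step 1}. We prove (i).

Write $T=T^*$, and take $\psi$ and $h$ from Lemma \ref{lmult}. On some interval $(0,\delta_0)$ there is a nondecreasing function $m$ with
\[
M(T-s)\le m(s),\qquad\int_0^{\delta_0}mh\,ds<\infty .
\]
Indeed, if $M$ is nonincreasing near $T$, take $m(s)=M(T-s)$. If $M$ is thick at $T$, then $h\in L^1(0,T)$ by Lemma \ref{lmain}, and a constant $m$ works.

Let $u^*$ be any optimal control. Pairing $y(T;u^*,y_0)=0$ with $\psi(\epsilon)$ gives
\[
\langle y_0,\psi(T+\epsilon)\rangle+\int_0^T\langle u^*(T-s),\psi(s+\epsilon)\rangle\,ds=0 .
\]
For small $\delta$ and $\epsilon$, the integral over $(0,\delta)$ has modulus at most $\int_0^{\delta+\epsilon}mh\,ds$. On $[\delta,T]$, $\psi(\cdot+\epsilon)\to\psi$ uniformly. So we may let $\epsilon\to0$, and \eqref{mult} yields
\[
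1=-\int_0^T\langle u^*(T-s),\chi_\omega\psi(s)\rangle\,ds\le\int_0^TM(T-s)h(s)\,ds\le1 .
\]

The function $h$ has no zero. For if $h(s)=0$, then letting $\mu\to\infty$ in \eqref{one} gives $\psi(s)=0$. The semigroup is injective, so $\psi\equiv0$, contrary to \eqref{mult}. Equality in the last display therefore forces
\[
u^*(t)=-M(t)\frac{\chi_\omega\psi(T-t)}{\|\chi_\omega\psi(T-t)\|}\qquad\mbox{for a.e. }t\in(0,T).
\]
Since $\psi$ does not depend on $u^*$, this proves both uniqueness and the bang-bang property.

\medskip
{\bf Step 2}. We prove (ii).

Fix $\vartheta\in C_c^\infty(0,1)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[1/3,2/3]$. With $m_k$ as in Lemma \ref{lgap}, put
\[
M_0(t)=\sum_{k\ge1}m_k\,\vartheta\Big(\frac{t-t_k}{\ell_k}\Big).
\]
For each $n$ we have $m_k\ell_k^{-n}\to0$ as $k\to\infty$. Hence $M_0\in C^\infty(\R)$. Also $M_0\le e^{8\Lambda}\|y_0\|$. Since $e^{T\Delta/2}y_0\ne0$, we can fix $\Lambda$ so large that $\sum_k\ell_k<\e$ and
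\[
\exp(-e^{2\Lambda})\big(1+2T\e^{-1}e^{8\Lambda}\big)\|y_0\|<\|e^{T\Delta/2}y_0\|.
\]
By Lemma \ref{lgap}(b), no control bounded by $2M_0/\e$ steers $y_0$ to $0$ before $T$. Lemma \ref{lmult} gives a free solution $\psi$ with
\[
\langle y_0,\psi(T)\rangle=1,\qquad\int_0^T\e^{-1}M_0(t)h(T-t)\,dt\le\tfrac12 .
\]

The function $h$ is continuous on $(0,T]$. So there is a bounded $M_1\in C^\infty(\R)$, zero at $T$ and positive elsewhere, with $\int_0^TM_1(t)h(T-t)\,dt\le1/4$. To obtain it, take a partition of unity on $\R\setminus\{T\}$ with compact supports, and sum its members with sufficiently small positive coefficients. Define
\[
M=\e^{-1}M_0+M_1 .
\]
For $u\in\U_M$ and $0<T'<T$,
\[
\langle y(T';u,y_0),\psi(T-T')\rangle=1+\int_0^{T'}\langle u(t),\psi(T-t)\rangle\,dt\ge\tfrac14 .
\]
Thus $0$ is not reached before $T$. The control $u^*$ of Lemma \ref{lgap}(a) reaches $0$ at time $T$, satisfies $\|u^*\|\le M_0\le\e M$, and vanishes outside $\bigcup_kI_k$. Hence $T^*=T$, and $u^*$ is an optimal control with the stated properties.

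Finally, let $0\ne f\in C_c^\infty(\omega\times(0,T/2))$. On the time support of $f$, $u^*$ vanishes and $M$ is bounded away from zero. So for all small $\delta$, the control $u^*+\delta(\partial_tf-\Delta f)$ is admissible. It changes the state by $\delta f$, and therefore also reaches $0$ at time $T$. This gives infinitely many optimal controls.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEWZ}
{\sc J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang}, {\em Observability inequalities and measurable sets}, J. Eur. Math. Soc., 16 (2014), pp.~2433--2475.

\bibitem{BP}
{\sc R. Buffe and K. D. Phung}, {\em A spectral inequality for degenerate operators and applications}, C. R. Math. Acad. Sci. Paris, 356 (2018), pp.~1131--1155.

\bibitem{CWY}
{\sc N. Chen, Y. Wang, and D.-H. Yang}, {\em Time-varying bang-bang property of minimal controls for approximately null-controllable heat equations}, arXiv:1703.00658 (2017).

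\bibitem{DE}
{\sc J. Dard\'e and S. Ervedoza}, {\em On the reachable set for the one-dimensional heat equation}, SIAM J. Control Optim., 56 (2018), pp.~1692--1715.

\bibitem{Fattorini64}
{\sc H. O. Fattorini}, {\em Time-optimal control of solutions of operational differential equations}, J. SIAM Control Ser. A, 2 (1964), pp.~54--59.

\bibitem{Fattorini05}
{\sc H. O. Fattorini}, {\em Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems}, North-Holland Math. Stud. 201, Elsevier, Amsterdam, 2005.

\bibitem{Glass}
{\sc O. Glass}, {\em On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation}, arXiv:2609.08842 (2026).

\bibitem{HO}
{\sc A. Hartmann and M.-A. Orsoni}, {\em Separation of singularities for the Bergman space and application to control theory}, J. Math. Pures Appl., 150 (2021), pp.~181--201.

\bibitem{Hor}
{\sc L. H\"ormander}, {\em The Analysis of Linear Partial Differential Operators II}, Springer, Berlin, 1983.

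\bibitem{Kov}
{\sc O. Kovrijkine}, {\em Some results related to the Logvinenko--Sereda theorem}, Proc. Amer. Math. Soc., 129 (2001), pp.~3037--3047.

\bibitem{LR}
{\sc G. Lebeau and L. Robbiano}, {\em Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations, 20 (1995), pp.~335--356.

\bibitem{LZ}
{\sc G. Lebeau and E. Zuazua}, {\em Null-controllability of a system of linear thermoelasticity}, Arch. Rational Mech. Anal., 141 (1998), pp.~297--329.

\bibitem{LS}
{\sc V. N. Logvinenko and Yu. F. Sereda}, {\em Equivalent norms in spaces of entire functions of exponential type}, Teor. Funktsii Funktsional. Anal. i Prilozhen., 20 (1974), pp.~102--111.

\bibitem{LWZ}
{\sc L. Lu, K. Wu, and C. Zhang}, {\em Time optimal control for the heat equation with inverse-square potentials}, arXiv:2609.29059 (2026).

\bibitem{Miller}
{\sc L. Miller}, {\em A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp.~1465--1485.

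\bibitem{MS}
{\sc V. Mizel and T. Seidman}, {\em An abstract bang-bang principle and time optimal boundary control of the heat equation}, SIAM J. Control Optim., 35 (1997), pp.~1204--1216.

\bibitem{PW}
{\sc K. D. Phung and G. Wang}, {\em An observability estimate for parabolic equations from a measurable set in time and its applications}, J. Eur. Math. Soc., 15 (2013), pp.~681--703.

\bibitem{Wang08}
{\sc G. Wang}, {\em $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem}, SIAM J. Control Optim., 47 (2008), pp.~1701--1720.

\bibitem{WXZ}
{\sc G. Wang, Y. Xu, and Y. Zhang}, {\em Attainable subspaces and the bang-bang property of time optimal controls for heat equations}, SIAM J. Control Optim., 53 (2015), pp.~592--621.

\bibitem{WZ}
{\sc G. Wang and Y. Zhang}, {\em Decompositions and bang-bang properties}, Math. Control Relat. Fields, 7 (2017), pp.~73--170.

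\bibitem{WangZhang26}
{\sc M. Wang and C. Zhang}, {\em Observability from measurable sets for heat equations with bounded space-time potentials}, arXiv:2611.16811 (2026).

\bibitem{YGGY}
{\sc D.-H. Yang, B.-Z. Guo, W. Gui, and C. Yang}, {\em The bang-bang property of time-varying optimal time control for null controllable heat equation}, J. Optim. Theory Appl., 182 (2019), pp.~588--605.

\end{thebibliography}

\end{document}
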